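# A Short Proof of the Error Bounds for Finite-Horizon Fuzzy Q-Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the near-optimality result of Feng, Buşoniu, Guerra and Mohammad for finite-horizon fuzzy Q-iteration with Lipschitz dynamics and rewards. The approximate and optimal Q-functions are compared at two different states. A single one-step estimate then yields all three published bounds, with no Lipschitz estimate for either Q-function. It also yields an error linear in the grid resolution for every Lipschitz constant of the dynamics. Two conventions are made explicit: the resolution steps must bound the interpolation distance, which is shown to be necessary, and the undefined terminal parameter norm is read as the largest magnitude of the terminal reward. The third published expression is a valid bound but does not in general tend to zero, so consistency in that case is obtained from the linear bound.**

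***Index Terms*—Approximate dynamic programming, consistency, error bounds, fuzzy Q-iteration.**

## I. Introduction

Fuzzy Q-iteration [2] solves optimal control problems approximately, by interpolating over a state grid and discretizing the actions. Feng et al. [1] use a finite-horizon version as the baseline for learning controllers of power-assisted wheelchairs. Their theoretical result, [1, Proposition 1], states that the error in the Q-function vanishes as the grids are refined. It gives three explicit bounds, according to whether the product of the discount factor and the Lipschitz constant of the dynamics is below, equal to, or above one.

The shortest earlier argument known to me for bounds of this type is the classical one, which goes back to Bertsekas [3]. It has three parts:

1. An induction shows that the optimal value functions are Lipschitz.
2. This regularity bounds the error of one discretization.
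3. A second induction accumulates these errors, using the nonexpansiveness of interpolation, for which see Gordon [4].

For example, Yang [5, Proposition 1 and Theorem 1] carries out the last two parts for a related scheme with convex value functions. The one-step estimate in [6, Proposition A.1] uses Lipschitz constants of both the exact function and its approximation. Recent analyses of continuous-time problems [7], [8] instead compare trajectories and apply Gronwall's lemma.

The classical argument produces the first two bounds of [1]. The third has the form that results from a further Lipschitz estimate, for the interpolant, obtained by counting the active membership functions. The proofs of [1] are in a supplement that I have not been able to consult, so the comparison made here is with these standard arguments.

The contribution of this paper is to replace all of these steps by one lemma, whose proof is a chain of three inequalities. Started from the terminal reward, the lemma gives the first two bounds and consistency. Started from a trivial bound on the magnitude of the approximation, it gives the third. No regularity lemma, separate interpolation estimate or count of membership functions is needed.

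Comparing two solutions at two different points is an old idea. It is the doubling of variables of Kruzhkov [9], applied to numerical schemes for Hamilton–Jacobi equations by Crandall and Lions [10]. Only an elementary form is used here, together with the averaging property emphasized in [4]. The proof relies on no cited result.

Section II describes the algorithm and the assumptions. Section III states and proves the bounds. Section IV, which the proof does not use, explains the conventions and shows that the linear bound is tight. Section V concludes.

### List of symbols

| Symbol | Meaning |
|---|---|
| $X, U, N$ | State space, action space and state dimension |
| $\xi, r, T$ | Dynamics, stage reward and terminal reward |
| $K, \gamma$ | Horizon and discount factor |
| $\bar x_i, \bar u_j, \phi_i$ | Cores, discrete actions and membership functions |
| $Q_k^*, \hat Q_k, \theta_k$ | Optimal Q-function, its approximation and the parameters |
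| $\varepsilon_k$ | Uniform error at stage $k$ |
| $\delta=\delta_x+\delta_u$ | Sum of the state and action resolution steps |
| $a=\gamma L_\xi$ | Discounted Lipschitz constant of the dynamics |

## II. Modelling and Problem Statement

### A. Optimal and Approximate Q-Functions

Let $X\subset\mathbb R^N$ be a compact box and $U$ a compact subset of a Euclidean space. The norm $\|\cdot\|$ is Euclidean. The dynamics are $\xi:X\times U\to X$, and $\gamma\in(0,1]$. Starting from $Q_K^*(x,u)=T(x)$, the optimal Q-functions are, for $k=K-1,\dots,0$,

$$Q_k^*(x,u)=r(x,u)+\gamma\sup_{v\in U}Q_{k+1}^*(\xi(x,u),v). \tag{1}$$

The cores $\bar x_i$ form a rectangular grid covering $X$, and each $\phi_i$ is a product of triangular functions, one per axis. The proof uses only the properties

$$\phi_i\ge0,\qquad \sum_i\phi_i=1,\qquad \phi_i(\bar x_i)=1. \tag{2}$$

Finitely many distinct actions $\bar u_j\in U$ are chosen, and $j(u)$ is the index of one nearest to $u$. Starting from $\hat Q_K(x,u)=T(x)$, fuzzy Q-iteration computes

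$$\theta_{i,j,k}=r(\bar x_i,\bar u_j)+\gamma\sup_{v\in U}\hat Q_{k+1}(\xi(\bar x_i,\bar u_j),v), \tag{3}$$

$$\hat Q_k(x,u)=\sum_i\phi_i(x)\,\theta_{i,j(u),k}. \tag{4}$$

Since $\hat Q_{k+1}$ depends on $v$ only through $j(v)$, the supremum in (3) is a maximum over the discrete actions. Thus (3)–(4) is Algorithm 1 of [1], with its line 6 in the form displayed just after that algorithm. All these functions are bounded under Assumption 1 below. The quantity to be estimated is

$$\varepsilon_k=\sup_{x\in X,\,u\in U}|\hat Q_k(x,u)-Q_k^*(x,u)|. \tag{5}$$

For $k<K$, let $\|\theta_k\|_\infty=\max_{i,j}|\theta_{i,j,k}|$. The third bound of [1] also contains $\|\theta_K\|_\infty$, which is not defined there. The algorithm uses $T$ itself at stage $K$, so we set $\|\theta_K\|_\infty=\max_X|T|$.

### B. Assumptions

*Assumption 1:* The functions $r$ and $\xi$ have Lipschitz constants $L_r$ and $L_\xi$ for the distance $\|x-x'\|+\|u-u'\|$, and $T$ has Lipschitz constant $L_T$.

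This is the assumption of [1]. As there, $L_\phi$ denotes a common Lipschitz constant of the membership functions. The next assumption records what is needed from the resolution steps.

*Assumption 2:* Some two distinct cores are at distance at most $\delta_x$, and for all $x\in X$ and $u\in U$,

$$\sum_i\phi_i(x)\|\bar x_i-x\|+\|\bar u_{j(u)}-u\|\le\delta=\delta_x+\delta_u. \tag{6}$$

In [1], the steps are described in words as the largest distances between neighboring grid points. If neighbors are vertices of a common cell and the grids cover $X$ and $U$, Assumption 2 is automatic, because $\phi_i(x)>0$ only for vertices of a cell containing $x$. The formula printed in [1] defines a different quantity. Section IV-A shows that, under any definition of the steps, the bounds cannot hold for all Lipschitz problems unless (6) holds.

## III. Near-Optimality Analysis

### A. Error Bounds

With $a=\gamma L_\xi$, define

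$$\ell_z=L_Ta^z+L_r\sum_{m=0}^{z-1}a^m,\qquad c_n=\sum_{z=1}^{n}\gamma^{\,n-z}\ell_z. \tag{7}$$

These constants do not depend on the grids.

*Proposition 1:* Let Assumptions 1 and 2 hold, let $0\le k<K$, and put $n=K-k$. For every value of $a$,

$$\varepsilon_k\le c_n\delta, \tag{8}$$

and this bound tends to zero as $\delta_x,\delta_u\to0$. Moreover, the three bounds of [1] hold:

1) If $a<1$, then
$$\varepsilon_k\le nL_r\delta+\sum_{z=1}^{n}\Big(L_Ta^z+L_r\frac{a^z-a}{a-1}\Big)\delta. \tag{9}$$

2) If $a=1$, then
$$\varepsilon_k\le n(L_r+L_T)\delta+\frac{n(n-1)}2L_r\delta. \tag{10}$$

3) If $a>1$, then, with $\|\theta_K\|_\infty=\max_X|T|$,
$$\varepsilon_k\le nL_r\delta+2^NaL_\phi\delta\sum_{z=1}^{n}\|\theta_{K-z+1}\|_\infty. \tag{11}$$

### B. Comparison at Two States

Call a pair $(\ell,e)$ of nonnegative numbers *valid at stage $k$* if

$$|\hat Q_k(x,u)-Q_k^*(y,u)|\le\ell\|x-y\|+e\qquad\text{for all }x,y\in X,\ u\in U.$$

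Taking $y=x$ shows that $\varepsilon_k\le e$ for every valid pair.

*Lemma 1:* Under Assumptions 1 and 2, if $(\ell,e)$ is valid at stage $k+1$, then $(\ell',\ \ell'\delta+\gamma e)$ is valid at stage $k$, where $\ell'=L_r+a\ell$.

*Proof:* Fix $x,y,u$. Put $j=j(u)$ and $D_i=\|\bar x_i-y\|+\|\bar u_j-u\|$. The states $\xi(\bar x_i,\bar u_j)$ and $\xi(y,u)$ are at most $L_\xi D_i$ apart. Hence $\hat Q_{k+1}(\xi(\bar x_i,\bar u_j),v)$ and $Q^*_{k+1}(\xi(y,u),v)$ differ by at most $\ell L_\xi D_i+e$ for every $v$, and so do their suprema over $v$. Therefore

$$\begin{aligned}
|\hat Q_k(x,u)-Q_k^*(y,u)|
&\le\sum_i\phi_i(x)\,|\theta_{i,j,k}-Q_k^*(y,u)| &&\text{by (2), (4)}\\
&\le\sum_i\phi_i(x)\big[L_rD_i+\gamma(\ell L_\xi D_i+e)\big] &&\text{by (1), (3)}\\
&\le\ell'\big(\|x-y\|+\delta\big)+\gamma e &&\text{by (2), (6),}
\end{aligned}$$

where the last line uses $\|\bar x_i-y\|\le\|\bar x_i-x\|+\|x-y\|$. ∎

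### C. Proof of Proposition 1

*Bounds (8)–(10).* Both Q-functions equal $T$ at stage $K$, so $(\ell_0,0)=(L_T,0)$ is valid there. By (7), $\ell_z=L_r+a\ell_{z-1}$ and $c_z=\ell_z+\gamma c_{z-1}$. Applying Lemma 1 $n$ times therefore shows that $(\ell_n,c_n\delta)$ is valid at stage $k$, which proves (8).

Since $\gamma\le1$, it follows that $\varepsilon_k\le\delta\sum_{z=1}^n\ell_z$. This is (9) when $a<1$, because $\sum_{m=0}^{z-1}a^m=1+\frac{a^z-a}{a-1}$. It is (10) when $a=1$, because then $\ell_z=L_T+zL_r$.

*Bound (11).* For $1\le m\le K$ we have $|\hat Q_m|\le\|\theta_m\|_\infty$. Replacing $x$ by $y$ thus changes $\hat Q_m(x,u)$ by at most $2\|\theta_m\|_\infty$, so $(0,\ \varepsilon_m+2\|\theta_m\|_\infty)$ is valid at stage $m$. Lemma 1 and $\gamma\le1$ give

$$\varepsilon_{m-1}\le L_r\delta+\varepsilon_m+2\|\theta_m\|_\infty.$$

Summing over $m=k+1,\dots,K$, with $\varepsilon_K=0$, yields

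$$\varepsilon_k\le nL_r\delta+2\sum_{m=k+1}^{K}\|\theta_m\|_\infty. \tag{12}$$

Finally, take distinct cores $\bar x_i,\bar x_{i'}$ at distance at most $\delta_x$. By (2),

$$1=\phi_i(\bar x_i)-\phi_i(\bar x_{i'})\le L_\phi\delta. \tag{13}$$

So $2\le2^NaL_\phi\delta$ when $a>1$, and (12) implies (11). ∎

## IV. Scope of the Result

### A. Resolution Steps

Condition (6) is necessary. Fix the grids and a point $(x_0,u_0)$. Take $T=0$ and

$$r(x,u)=\|x-x_0\|+\|u-u_0\|.$$

Let $\xi$ be constant, so that $L_\xi$ can be chosen to fall in any of the three cases. At stage $K-1$, the error at $(x_0,u_0)$ is exactly the left side of (6). With $L_r=1$ and $L_T\to0$, each of the bounds (9)–(11) reduces to $\delta$. Hence, if any one of them holds for all Lipschitz problems on the given grids, then (6) holds.

This matters for formula (23) of [1], which sets $\delta_x=\max_i\min_{i'\ne i}\|\bar x_i-\bar x_{i'}\|$, and similarly for $\delta_u$. That choice always satisfies the first clause of Assumption 2. Proposition 1 therefore covers every pair of grids on which the published bounds are true with this formula.

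On other grids they are false. Let $X=U=[0,1]$ and $\eta=1/p$ for an integer $p\ge7$. Take the cores $0,\eta,1-\eta,1$ and equidistant actions with step $\eta$. The formula gives $\delta=2\eta$, whereas the problem above with $(x_0,u_0)=(1/2,0)$ has error at least $1/2-\eta>2\eta$. Letting $\eta\to0$ shows that consistency fails as well.

*Remark 1:* The grids actually used in [1] satisfy (6) even with the printed formula. Suppose $x$ has relative coordinates $t_m\in[0,1]$ in a cell with edge lengths $h_m$. By the Cauchy–Schwarz inequality,

$$\sum_i\phi_i(x)\|\bar x_i-x\|\le\Big(\sum_m t_m(1-t_m)h_m^2\Big)^{1/2}\le\frac12\Big(\sum_m h_m^2\Big)^{1/2}.$$

Tables I and II of [1] give $h=(20/9,\ 7/9,\ 0.35/40)$ and $\delta_u=50/14$. The left side of (6) is thus at most $1.18+\delta_u/2<\delta_u$.

### B. The Third Bound

One might instead read $\|\theta_K\|_\infty$ as $\max_i|T(\bar x_i)|$. This agrees with our convention when $T$ is itself an interpolant on the grid. It also agrees when $|T|$ is convex, as in the wheelchair problem, since the maximum is then attained at a corner of $X$.

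In general, however, that reading makes (11) false. Take $X=[0,1]$ with cores $0$ and $1$, and

$$K=1,\qquad \gamma=1,\qquad r=0,\qquad \xi(x,u)=x^2,\qquad T(x)=x(1-x).$$

Then $a=2$, $\hat Q_0=0$ and $\varepsilon_0=1/4$. The bound would be $L_r\delta$, with $L_r$ arbitrarily small.

Under either reading, the right side of (11) need not tend to zero, because by (13) the factor $L_\phi\delta$ never falls below one. For example, if $r=1$, $T=0$, $K=2$ and $k=0$, then $\|\theta_1\|_\infty=1$ and the right side exceeds $2$ on every grid. The limit asserted in [1] is therefore false for this particular expression. The assertion that a vanishing error bound exists for $a>1$ is true, by (8). The minimum of the bounds (8) and (11) both vanishes and is no larger than the published expression.

### C. Tightness of the Linear Bound

Under Assumptions 1 and 2, the constant $c_n$ cannot be reduced. Take $X=[0,M]$ with an equidistant grid of step $\delta_x$. Take $U=[-1,1]$ with discrete actions $-1$ and $0$, so that $\delta_u=1$. Let

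$$r(x,u)=L_r(x+u),\qquad T(x)=L_Tx,$$

and let $\xi(x,u)$ be $L_\xi(x+u)$ saturated to $[0,M]$.

Both discrete actions keep the state $0$ fixed, with rewards $-L_r$ and $0$, so $\hat Q_k(0,1)=0$. In the absence of saturation, applying $u=1$ for the last $z$ stages from state $x$ returns $\ell_zx+c_z$, by the recursions in Section III-C. For large $M$, we therefore have $Q_k^*(0,1)\ge c_n$, and so

$$c_n\le\varepsilon_k\le c_n\delta=c_n(1+\delta_x).$$

The ratio of the error to the bound (8) tends to one as $\delta_x\to0$.

## V. Conclusion

The three error bounds of [1] follow from one estimate that compares the approximate and optimal Q-functions at two states. The proof needs Lipschitz dynamics and rewards, a resolution condition that is also necessary, and, for the third bound, the convention $\|\theta_K\|_\infty=\max_X|T|$. The same estimate gives a tight bound linear in the resolution. This establishes consistency also for $\gamma L_\xi>1$, where the published expression does not.
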